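# A Short Convergence Proof for the Alternating Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ma's global convergence theorem for the alternating proximal gradient method, also known as the doubly linearized ADMM. The theorem concerns finite-dimensional two-block convex problems that have a KKT point. It states that the primal and dual iterates converge from any starting point if $\tau_1\lambda_{\max}(A^\top A)<1$ and $\tau_2\lambda_{\max}(B^\top B)<1$. We evaluate the objective of each subproblem at a solution of the original problem. With suitable additive constants, these values do not increase from one subproblem to the next, and the theorem follows. The only fact about convexity that the argument uses is the quadratic growth of a strongly convex function around its minimizer. A brief additional argument allows equality in the step size conditions.

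**Key words.** Alternating Direction Method of Multipliers, Proximal Gradient Method, Global Convergence, Quadratic Growth

**AMS subject classifications.** 65K05, 90C25, 49M27

## 1. Introduction

This note concerns the convex problem

$$\min_{x\in\mathbb{R}^n,\ y\in\mathbb{R}^p}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1.1}$$

where $A\in\mathbb{R}^{m\times n}$, $B\in\mathbb{R}^{m\times p}$, $b\in\mathbb{R}^m$, and $f,g$ are proper closed convex functions, possibly taking the value $+\infty$. No rank or smoothness condition is imposed. Problems with more blocks take this form once their variables are collected into two groups.

We call $(x^*,y^*,\lambda^*)$ a *KKT point* of (1.1) if

$$x^*\ \text{minimizes}\ f-\langle\lambda^*,A\,\cdot\,\rangle,\qquad y^*\ \text{minimizes}\ g-\langle\lambda^*,B\,\cdot\,\rangle,\qquad Ax^*+By^*=b. \tag{1.2}$$

Equivalently, $(x^*,y^*)$ is an optimal solution and $\lambda^*$ is a Lagrange multiplier for it. As in [12, Lemma 3.1], we assume that a KKT point exists. For real-valued $f$ and $g$ this says only that (1.1) has an optimal solution, because the constraints are linear [14, Corollary 28.2.2].

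The alternating direction method of multipliers (ADMM) minimizes the augmented Lagrangian of (1.1) in $x$, then in $y$, and then updates the multiplier. The alternating proximal gradient method (APGM) of Ma [12] replaces each minimization by one proximal gradient step. The main theorem of that paper, Theorem 3.2, is the global convergence of APGM.

APGM is an instance of the proximal ADMM [6, 9, 10, 15]. The shortest convergence proofs known to us are of two kinds. The direct proofs [1, 11, 12] add the subgradient inequalities of the two blocks and then convert the resulting inner products into squares. The proximal point proofs [3, 16, 17] rewrite the iteration as a preconditioned proximal point method for a monotone operator, and then use the convergence theory of that method.

**Our contributions.** We prove Ma's theorem in full without either of these steps. Move a KKT point to the origin, and let $\varphi_k$ and $\psi_k$ be the objectives of the two subproblems in iteration $k$. Their additive constants can be chosen so that

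$$\varphi_k(0)\ \ge\ \psi_k(0)\ \ge\ \varphi_{k+1}(0), \tag{1.3}$$

and so that $\varphi_k(0)$ is a squared norm of the $k$-th iterate. Each inequality in (1.3) is the quadratic growth of a single subproblem, with nonnegative terms dropped. No subgradient is computed, and no cross term between the blocks is left to estimate. The theorem and the norm are known. Our contribution is the derivation through (1.3), which we have not seen elsewhere.

**Organization.** Section 2 recalls the method and three elementary facts. Section 2.1 proves the theorem, and Section 2.2 compares the proof with earlier ones. Section 2.3, which the main proof does not need, treats the endpoint step sizes. Section 3 concludes.

## 2. Alternating proximal gradient method

For a proper closed convex function $h$ and $\xi>0$, let $\mathrm{Prox}(h,\xi,z)$ be the unique minimizer of $h+\frac1{2\xi}\|\cdot-z\|^2$, where $\|\cdot\|$ is the Euclidean norm. Given $\mu,\tau_1,\tau_2>0$, APGM is the iteration $u^{k+1}=Tu^k$, where $T$ sends $u=(x,y,\lambda)$ to

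$$\left\{\begin{aligned}
x^+&=\mathrm{Prox}\big(f,\ \mu\tau_1,\ x-\tau_1A^\top(Ax+By-b-\mu\lambda)\big),\\
y^+&=\mathrm{Prox}\big(g,\ \mu\tau_2,\ y-\tau_2B^\top(Ax^++By-b-\mu\lambda)\big),\\
\lambda^+&=\lambda-(Ax^++By^+-b)/\mu .
\end{aligned}\right. \tag{2.1}$$

This is algorithm (3.2) of [12]. We need three standard facts, and we include their proofs.

*Quadratic growth.* Suppose that $\theta-c\|\cdot\|^2$ is proper and convex and that $q$ minimizes $\theta$. Then

$$\theta(v)\ \ge\ \theta(q)+c\|v-q\|^2\qquad\text{for all } v. \tag{2.2}$$

Indeed, for $0<t<1$,

$$\theta(q)\le\theta\big((1-t)q+tv\big)\le(1-t)\theta(q)+t\theta(v)-ct(1-t)\|v-q\|^2 .$$

Subtract $\theta(q)$, divide by $t$, and let $t\to0$.

*The map $T$ is continuous.* Let $q=\mathrm{Prox}(h,\xi,z)$ and $q'=\mathrm{Prox}(h,\xi,z')$. Apply (2.2) to each of the two objectives, with $v$ the minimizer of the other, and add. This gives $\|q-q'\|^2\le\langle q-q',z-z'\rangle$, so proximal mappings are nonexpansive [13].

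*Fixed points of $T$ are KKT points.* If $Tu=u$, then $Ax+By=b$, and so $x$ minimizes $f-\langle\lambda,A\,\cdot\,\rangle+\frac1{2\mu\tau_1}\|\cdot-x\|^2$. In (2.2) for this function the quadratic terms cancel, which shows that $x$ minimizes $f-\langle\lambda,A\,\cdot\,\rangle$. The same argument applies to $y$.

By the last two facts, the iterates can converge only if a KKT point exists. That assumption therefore cannot be removed.

### 2.1. Global convergence result

The step size condition of [12] is

$$\tau_1\lambda_{\max}(A^\top A)<1,\qquad \tau_2\lambda_{\max}(B^\top B)<1. \tag{2.3}$$

It says that $P:=\tau_1^{-1}I-A^\top A$ and $Q:=\tau_2^{-1}I-B^\top B$ are positive definite. With the notation $\|v\|_P^2:=\langle v,Pv\rangle$, the definitions of $P$ and $Q$ read

$$\tau_1^{-1}\|v\|^2=\|v\|_P^2+\|Av\|^2,\qquad \tau_2^{-1}\|w\|^2=\|w\|_Q^2+\|Bw\|^2. \tag{2.4}$$

Up to a constant factor, we use the same norm as [12]:

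$$\|u\|_H^2:=\|x\|_P^2+\tau_2^{-1}\|y\|^2+\|\mu\lambda\|^2 .$$

**Lemma 2.1.** *Assume (2.3), and let $u^*$ be a KKT point. Then $\|Tu-u^*\|_H<\|u-u^*\|_H$ whenever $Tu\ne u$.*

*Proof.* By (1.2), the functions

$$F(v):=2\mu\big(f(x^*+v)-f(x^*)-\langle\lambda^*,Av\rangle\big),\qquad G(w):=2\mu\big(g(y^*+w)-g(y^*)-\langle\lambda^*,Bw\rangle\big)$$

are convex and nonnegative, and they vanish at $0$. In this proof, write $x,y,\lambda$ for $x-x^*$, $y-y^*$, $\mu(\lambda-\lambda^*)$, and likewise for $x^+,y^+,\lambda^+$. Then (2.1) says that $\lambda^+=\lambda-Ax^+-By^+$, and that $x^+$ and $y^+$ minimize, respectively,

$$F(v)+2\langle Av,Ax+By-\lambda\rangle+\tau_1^{-1}\|v-x\|^2,\qquad G(w)+2\langle Bw,Ax^++By-\lambda\rangle+\tau_2^{-1}\|w-y\|^2 .$$

By (2.4), these two objectives differ only by constants from

$$\begin{aligned}
\varphi(v)&:=F(v)+\|v-x\|_P^2+\|Av+By\|^2+\|\lambda-Av\|^2-\|Av\|^2+\|y\|_Q^2,\\
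\psi(w)&:=G(w)+\|w-y\|_Q^2+\|\lambda-Ax^+-Bw\|^2+\|x^+\|_P^2 .
\end{aligned}$$

Apply (2.2) at the point $0$, to $\varphi$ with $c=\tau_1^{-1}$ and to $\psi$ with $c=\tau_2^{-1}$:

$$\begin{aligned}
\|u-u^*\|_H^2=\varphi(0)&\ \ge\ \varphi(x^+)+\tau_1^{-1}\|x^+\|^2=\psi(0)+F(x^+)+\|x^+-x\|_P^2+\|Ax^++By\|^2,\\
\psi(0)&\ \ge\ \psi(y^+)+\tau_2^{-1}\|y^+\|^2=\|Tu-u^*\|_H^2+G(y^+)+\|y^+-y\|_Q^2 .
\end{aligned} \tag{2.5}$$

The three equalities follow term by term from the definitions and (2.4). Hence $\|Tu-u^*\|_H\le\|u-u^*\|_H$. Equality forces $x^+=x$, $y^+=y$ and $Ax^++By=0$. In that case $\lambda^+=\lambda$ as well, so $Tu=u$. □

The theorem now follows by compactness.

**Theorem 2.2** ([12, Theorem 3.2]). *Assume that (1.1) has a KKT point, and let $\mu,\tau_1,\tau_2>0$ with $\tau_1,\tau_2$ satisfying (2.3). From any starting point, the APGM sequence $u^k=(x^k,y^k,\lambda^k)$ converges to a KKT point. In particular, $(x^k,y^k)$ converges to an optimal solution of (1.1).*

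*Proof.* Fix a KKT point $u^*$. By Lemma 2.1, $\|u^k-u^*\|_H$ is nonincreasing. It therefore has a limit $\ell$, and $\{u^k\}$ has a limit point $\hat u$. Since $T$ is continuous, $T\hat u$ is also a limit point, so

$$\|T\hat u-u^*\|_H=\ell=\|\hat u-u^*\|_H .$$

By the lemma, $\hat u$ is a fixed point of $T$, and hence a KKT point. We may therefore take $u^*=\hat u$, and then $\ell=0$. □

### 2.2. Relation to existing works

The tools above are classical. Inequality (2.2) underlies many analyses of proximal methods, including those of Chen and Teboulle [5] and Beck and Teboulle [2]. The passage from Lemma 2.1 to Theorem 2.2 is the usual argument for continuous paracontractions; see Elsner, Koltracht and Neumann [8]. The comparison below concerns the decrease of the distance to a solution, which is the step specific to APGM.

*The direct proofs.* Ma [12] adds two monotonicity inequalities and obtains an estimate containing the cross term $\langle\lambda^k-\lambda^{k+1},B(y^k-y^{k+1})\rangle$. He bounds this term by Young's inequality with a specially chosen weight. Later direct proofs use identities for the cross terms; see Banert, Boţ and Csetnek [1] for the constraint $Ax=y$, and Jin [11] for the general constraint.

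The closest statement to ours is [11, Proposition 2.1], which contains the sum of the two lines of (2.5). It is proved by adding the two subgradient inequalities, introducing an auxiliary multiplier, regrouping the inner products, and applying the polarization identity four times. In (2.5) this regrouping is unnecessary. The lower bound for the first subproblem is already the value $\psi(0)$ of the second, plus nonnegative terms.

*The proximal point proofs.* Eckstein and Bertsekas [7] showed that ADMM is a proximal point method; see also [4]. Versions with proximal terms are due to Bredies and Sun [3], Yang, Zhao, Li and Sun [17], and Sun, Yuan, Zhang and Zhao [16]. We regard this as the simplest earlier route to Theorem 2.2. In the form given in [17], and in the coordinates of Lemma 2.1, it runs as follows.

1. Pass to the staggered sequence $z^k=(x^{k+1},y^k,\lambda^k)$.
2. Combine optimality conditions from two consecutive iterations into $M(z^{k-1}-z^k)\in\mathcal K(z^k)$, where $\mathcal K$ is the set-valued KKT operator and
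$$M=\begin{pmatrix}\tau_1^{-1}I&0&-A^\top\\0&Q&0\\-A&0&I\end{pmatrix}.$$
3. Check that $M$ is positive definite and that $\mathcal K$ is maximal monotone.
4. Prove or cite the convergence theorem for the proximal point method.

Our proof works within one iteration and needs neither $M$, nor $\mathcal K$, nor a convergence theorem for another algorithm. It also links the two earlier approaches, since

$$\varphi_k(0)=\|u^k-u^*\|_H^2,\qquad \psi_k(0)=\|z^k\|_M^2 .$$

Thus (1.3) says that their two Lyapunov functions interlace. Each approach compares its own function across a full iteration, which involves $f$ and $g$ together. Comparing one function with the other involves only one subproblem at a time.

The earlier proofs do give further information. The estimate in [11] allows arbitrary comparison points and is used to obtain rates in Hilbert spaces. The proximal point form gives nonexpansiveness between any two trajectories, which [16, 17] use for acceleration. Theorem 2.2 needs neither property.

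### 2.3. The endpoint step sizes

The experiments in [12, Section 5.1] use step sizes that give equality in (2.3), a case outside the theorem of that paper. Convergence in this case is known from the analysis of the semi-proximal ADMM [9]. It also follows from (2.5).

**Proposition 2.3.** *Theorem 2.2 remains true if (2.3) is replaced by $\tau_1\lambda_{\max}(A^\top A)\le1$ and $\tau_2\lambda_{\max}(B^\top B)\le1$.*

*Proof.* Now $P$ and $Q$ are positive semidefinite and $\|\cdot\|_H$ is a seminorm. The derivation of (2.5) is unchanged. In the original coordinates, put $s:=\mu\lambda+b-Ax^+$. Then (2.1) reads

$$\begin{aligned}
x^+&=\mathrm{Prox}\big(f,\mu\tau_1,\tau_1(Px+A^\top(\mu\lambda+b-By))\big),\\
y^+&=\mathrm{Prox}\big(g,\mu\tau_2,\tau_2(Qy+B^\top s)\big),\qquad \mu\lambda^+=s-By^+ .
\end{aligned} \tag{2.6}$$

Thus $Tu$ is a continuous function of $(Px,y,\lambda)$. By (2.5), the sequence $(Px^k,y^k,\lambda^k)$ is bounded. Hence $\{u^k\}$ is bounded and has a limit point $\hat u$.

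All the points $\hat u_j:=T^j\hat u$, $j\ge0$, are limit points of $\{u^k\}$, so they have the same $H$-distance from a given KKT point. By (2.5), for every $j\ge0$,

$$P\hat x_{j+1}=P\hat x_j,\qquad Q\hat y_{j+1}=Q\hat y_j,\qquad A\hat x_{j+1}+B\hat y_j=b .$$

The corresponding values of $s$ satisfy $\hat s_{j+1}-\hat s_j=b-A\hat x_{j+2}-B\hat y_{j+1}=0$. The second line of (2.6) now shows that $(\hat y_j,\hat\lambda_j)$ is constant for $j\ge1$. The first line then shows that $\hat x_j$ is constant for $j\ge2$.

So the limit point $\hat u_2$ is a fixed point of $T$, and hence a KKT point. Taking $u^*=\hat u_2$ gives $\|u^k-\hat u_2\|_H\to0$, that is, $(Px^k,y^k,\lambda^k)\to(P\hat x_2,\hat y_2,\hat\lambda_2)$. Therefore $u^{k+1}=Tu^k\to T\hat u_2=\hat u_2$. □

## 3. Conclusions

For a finite-dimensional problem with a KKT point, the convergence of APGM under Ma's step size condition follows from the two lines of (2.5) and a compactness argument. Each line compares the value of one subproblem at its minimizer with its value at a solution of (1.1). The same two lines show that the Lyapunov functions of the direct and proximal point proofs interlace, and they also yield convergence at the endpoint step sizes.
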